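# Short Proofs of the Finite-Sample Guarantees for Resonant Anomaly Detection with Multiple Reference Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Nachman and Sala gave finite-sample bounds for two anomaly detection methods, Multi-CWoLa and Multi-SALAD. Their Multi-CWoLa bound rests on a general theorem from weak supervision. We prove it directly, using one deterministic inequality and one coupling, and improve its dependence on the weakest feature from $a_{\min}^{-5}$ to $a_{\min}^{-3}$. The original statement needs two qualifications: the label model must remain correct given the classifier's input, and one constant must depend on the confidence level. We show that it is false without either of them. Our theorem also bounds the error when the first fails. Finally, we shorten the proof of the Multi-SALAD bound and determine how its unspecified constant can grow with the sample size.

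## 1 Introduction

Model-agnostic collider searches often look for a localized excess by training a classifier to separate a signal region from a reference sample. The reference is a sideband in CWoLa [2, 3] and a reweighted simulation in SALAD [4]. Chen, Nachman and Sala [1] extended both methods to several references and bounded the generalization error of each. We treat their Theorem 1, on Multi-CWoLa, as the main result, and also cover their Theorem 2, on Multi-SALAD.

The only proof of the Multi-CWoLa bound that we know is the one in Ref. [1], which delegates the work to Theorem 3 of Fu et al. [5]. That theorem has three layers: a sampling bound for the mean parameters of an Ising model, a conversion between mean and canonical parameters, and a comparison of population risks due to Ratner et al. [6, 7].

We use none of these results. A few lines of algebra bound the error of the estimated posterior by the errors of the empirical correlations, for every dataset. We then generate each true label and its weak label from the same uniform random number, so that they rarely disagree. The argument needs no minimum sample size and no sample splitting.

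Its ingredients have precedents. Triplet estimators come from crowdsourcing [8, 9], and Bonald and Combes [9] proved a perturbation bound for one when the correlation errors are small. Ref. [10] splits the error of a label model into one term per source. The coupling and the device of changing one parameter at a time are standard.

The theorem of Fu et al. contains a misspecification term that Ref. [1] omits. This term vanishes when the label is independent of the classifier's input given the votes, an assumption made explicitly in Refs. [6, 7]. **If the hypotheses of Ref. [1] are read without this assumption, its Theorem 1 is false.** Under those hypotheses alone, we prove a bound with an explicit bias term. With the assumption, the bias is zero and we recover the full original inequality, with a constant that necessarily depends on the confidence level.

Section 2 fixes notation. Sections 3 and 4 state the results for the two methods, and Sec. 5 concludes. Counterexamples and complete proofs are in the appendices.

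## 2 Problem Setup

An event has discriminating features $x$, resonant features $m\in\mathbb R^k$ and a hidden label $y\in\{0,1\}$. The vote $M_i\in\{0,1\}$ indicates whether the $i$th resonant feature lies in its signal region. We write $v_i=2M_i-1$, $\mathbf v=(v_1,\dots,v_k)$ and $\tilde y=2y-1$. As usual, minimizers are assumed to exist and suprema to be measurable.

We use two textbook facts about independent random variables $Z_1,\dots,Z_N$.

**Bounded differences** [13]. Suppose that replacing one $Z_t$ changes $\Phi(Z_1,\dots,Z_N)$ by at most $A/N$. Then, with probability at least $1-\delta$,
$$\Phi\le \mathbb E\Phi+A\sqrt{\frac{\log(1/\delta)}{2N}}.$$

**Symmetrization** [14, proof of Theorem 3.3]. For a class of bounded losses $\psi$, let $\bar L(\psi)=\frac1N\sum_t\psi(Z_t)$ and $L(\psi)=\mathbb E\bar L(\psi)$. Then
$$\mathbb E\sup_\psi\,(L-\bar L)(\psi)\le2\mathfrak R_N,\qquad \mathfrak R_N=\mathbb E\sup_\psi\frac1N\sum_t\varepsilon_t\psi(Z_t),$$
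where the $\varepsilon_t$ are independent uniform signs. The proof swaps each $Z_t$ with an independent copy and does not need identical distributions.

For a fixed loss $\psi^\star$, put $S=\sup_\psi(L-\bar L)(\psi)-(L-\bar L)(\psi^\star)$. Then
$$L(\psi)-L(\psi^\star)\le \bar L(\psi)-\bar L(\psi^\star)+S\quad\text{for all }\psi,\qquad \mathbb ES\le2\mathfrak R_N.\tag{2.1}$$
If the class takes values in $[0,A]$ and $\psi^\star$ in $[0,A']$, replacing one $Z_t$ changes $S$ by at most $(A+A')/N$.

## 3 Multi-CWoLa: Coupling Weak and True Labels

### 3.1 Multi-CWoLa Method

**Model.** There are $k\ge3$ votes, the class balance $\pi=p(y=1)$ is known, and
$$p(y,\mathbf v)\propto\exp\Big(\theta_y\tilde y+\sum_{i=1}^k\theta_iv_i\tilde y\Big).\tag{3.1}$$
As in Ref. [1], each vote is positively correlated with the label, so $a_i=\mathbb E[v_i\tilde y]=\tanh\theta_i$ lies in $(0,1)$. The variables $\tilde y,v_1\tilde y,\dots,v_k\tilde y$ are independent. Hence $r_{ij}=\mathbb E[v_iv_j]$ equals $a_ia_j$ for $i\ne j$. By Bayes' rule, $p(y=1\mid\mathbf v)=q_a(\mathbf v)$, where
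$$\frac{q_b(\mathbf v)}{1-q_b(\mathbf v)}=\frac{\pi}{1-\pi}\prod_{i=1}^k\frac{1+b_iv_i}{1-b_iv_i},\qquad b\in[0,1)^k.\tag{3.2}$$

**Parameter estimation.** From $n$ i.i.d. unlabeled events $(x_t,\mathbf v_t)$, the method computes the empirical means $\hat r_{ij}$ of $v_iv_j$. Each index $i$ has a fixed triplet $\{i,j,l\}$ of distinct indices, and $a_i$ is estimated by
$$\beta_i=\sqrt{|\hat r_{ij}\hat r_{il}/\hat r_{jl}|}.$$

**Inference and training.** The estimated posterior is $\hat q=q_\beta$. If some $\beta_i$ is undefined or at least $1$, we allow $\hat q$ to be any $[0,1]$-valued function computed from the votes. Given the dataset, the weak labels $\hat y_t\sim\mathrm{Bernoulli}(\hat q(\mathbf v_t))$ are drawn independently. The classifier $\hat f$ minimizes $\hat L_C(f)=\frac1n\sum_t\ell(f(x_t),\hat y_t)$ over a class $\mathcal F$, where $\ell$ takes values in $[0,1]$.

### 3.2 Theoretical Results

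Let $f^\star$ minimize $L_C(f)=\mathbb E\,\ell(f(x),y)$ over $\mathcal F$, and let $\mathfrak R_n(\ell\circ\mathcal F)$ be the Rademacher complexity under the true labels. Let $e_{\min}$ be the least eigenvalue of the covariance matrix of $(y,M_1,\dots,M_k)$, and let $a_{\min}=\min_ia_i$. (Ref. [1] prints $y$ for $\tilde y$ in this last definition. Taken literally, that gives a smaller $a_{\min}$ and a weaker bound.)

Theorem 1 of Ref. [1] asserts that there are positive constants $c_1,c_2$ for which, with probability at least $1-\delta$,
$$L_C(\hat f)-L_C(f^\star)\le4\mathfrak R_n(\ell\circ\mathcal F)+\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{c_1}{e_{\min}a_{\min}^5}\Big(\sqrt{\frac kn}+\frac{c_2k}{\sqrt n}\Big).\tag{3.3}$$
We measure the information about $y$ that $x$ adds to the votes by
$$\Delta=\mathbb E\,\big|p(y=1\mid x,\mathbf v)-p(y=1\mid\mathbf v)\big|.$$

**Theorem 1.** *In the setting of Sec. 3.1, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
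$$L_C(\hat f)-L_C(f^\star)\le2\mathfrak R_n(\ell\circ\mathcal F)+\frac{7k}{e_{\min}a_{\min}^3}\sqrt{\frac{\log(2/\delta)}{2n}}+2\Delta.$$
*In particular, if $y\perp x\mid\mathbf v$, then (3.3) holds with $c_1=5\sqrt{\log(2/\delta)}$ and $c_2=1$.*

The three terms compare with (3.3) as follows.

- **Complexity.** The coefficient drops from $4$ to $2$.
- **Sampling.** The exponent of $1/a_{\min}$ drops from $5$ to $3$. The constants in (3.3) cannot be independent of $\delta$, even when $\Delta=0$ (Example 2).
- **Bias.** The term $2\Delta$ replaces the Kullback–Leibler misspecification term of Ref. [5]. No method can satisfy (3.3) for all distributions with $\Delta>0$ (Example 1).

## 4 Multi-SALAD: Tracking the Reweighting Error

### 4.1 Multi-SALAD Method

The simulations are pooled, and events are marked $z=1$ for data and $z=0$ for simulation. We condition on how many events each dataset has in the signal region (SR) and the sideband (SB), so the events remain independent. The two regions contain $n^{SR}$ and $n^{SB}$ events. Of the former, $n^{SR}_{\rm sim}$ are simulated, as are half of the latter.

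1. **Reweighting.** The classifier $\hat g\in\mathcal G$ minimizes the sideband average of $\ell=-z\log g-(1-z)\log(1-g)$. The estimated weight is $\hat w=\hat g/(1-\hat g)$.
2. **Detection.** Let $\hat L_S(h,g)$ be the signal-region average of $\ell_S=-z\log h-(1-z)\frac{g}{1-g}\log(1-h)$. The classifier $\hat h\in\mathcal H$ minimizes $\hat L_S(\cdot,\hat g)$.

Let $w$ be the density ratio of background to simulation. As in the proof in Ref. [1], $g^\star=w/(1+w)$ belongs to $\mathcal G$ and is the Bayes classifier on the sideband. Both losses take values in $[0,A]$. That proof uses $A=1$ when it applies Theorem 3.3 of Ref. [14].

### 4.2 Theoretical Results

For fixed $h,g$, let $L_S(h,g)=\mathbb E\hat L_S(h,g)$, and let $h^\star$ minimize $L_S(\cdot,g^\star)$ over $\mathcal H$. The constants of Ref. [1], assumed finite, are
$$W=\sup w\ge1,\qquad B_1=\sup\max\{-\log h^\star,-\log(1-h^\star)\},\qquad B_2=-\log\min\{\hat g_{\min},g^\star_{\min}\}.$$
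Here the subscripts min and max denote the extreme values of a classifier. Let $\eta$ be the maximum of $-\log(1-h^\star)$ over the simulated SR events, and set
$$K=\frac{\eta\,n^{SR}_{\rm sim}}{(1-\hat g_{\max})(1-g^\star_{\max})\,n^{SR}}.$$
Write $\mathfrak R_{SR}=\mathfrak R_{n^{SR}}(\ell_S\circ\{\mathcal H,\mathcal G\})$ and $\mathfrak R_{SB}=\mathfrak R_{n^{SB}}(\ell\circ\mathcal G)$. Theorem 2 of Ref. [1] asserts that, with probability at least $1-\delta$, some $c>0$ satisfies
$$\begin{aligned}L_S(\hat h,\hat g)-L_S(h^\star,g^\star)\le{}&2\mathfrak R_{SR}+(1+WB_1)\sqrt{\frac{\log(8/\delta)}{2n^{SR}}}\\&+K\bigg(4c\,\mathfrak R_{SB}+2c\sqrt{\frac{\log(4/\delta)}{2n^{SB}}}+B_2\sqrt{\frac{\log(8/\delta)}{2n^{SR}_{\rm sim}}}\bigg).\end{aligned}\tag{4.1}$$
A constant chosen after the sample can absorb any finite error, so the content of (4.1) lies in the value of $c$.

Let $\mathcal E(g)$ be the expected sideband loss of $g$ minus that of $g^\star$. Let $Q_{SR}$ and $Q_{SB}$ be the laws of a randomly chosen simulated event in each region. Put
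$$d(g)=\mathbb E_{Q_{SR}}|g-g^\star|,\qquad \tau_N=\sqrt{\frac{\log(3/\delta)}{2N}},\qquad\rho=2\mathfrak R_{SB}+2A\tau_{n^{SB}}.$$

**Theorem 2.** *With probability at least $1-\delta$, we have $\mathcal E(\hat g)\le\rho$ and*
$$L_S(\hat h,\hat g)-L_S(h^\star,g^\star)\le2\mathfrak R_{SR}+(A+WB_1)\tau_{n^{SR}}+K\big(d(\hat g)+B_2\tau_{n^{SR}_{\rm sim}}\big).$$
*In particular, for $A=1$, (4.1) holds with every $c\ge d(\hat g)/\rho$.*

Two choices of $c$ are of interest.

- **The original constant.** Ref. [1] identifies the risks in the two regions and chooses $c$ so that $\mathbb E_{Q_{SR}}|\ell(\hat g)-\ell(g^\star)|\le c\,\mathcal E(\hat g)$. Since $|s-s'|\le|\log s-\log s'|$ on $(0,1]$, this gives $d(\hat g)\le c\rho$. We therefore recover (4.1) with the same constant.
- **An explicit constant.** Suppose that accuracy transfers out of the sideband, in the sense that $d(g)^2\le\Lambda^2\,\mathbb E_{Q_{SB}}(g-g^\star)^2$ on $\mathcal G$. Pinsker's inequality says that the divergence between Bernoulli laws with means $g^\star$ and $g$ is at least $2(g-g^\star)^2$. The sideband expectation of that divergence is $\mathcal E(g)$, and half of the sideband is simulated. Thus $\mathcal E(g)\ge\mathbb E_{Q_{SB}}(g-g^\star)^2$, and $c=\Lambda/\sqrt\rho$ works. Such conversions from classification risk to weight error are well known [12].

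Example 3 shows that the second choice has the right order in general. In particular, $c$ cannot always be independent of the sample size.

## 5 Conclusions and Outlook

Both guarantees follow from elementary algebra, symmetrization and bounded differences. The proofs also show where the guarantees stop. Under the usual CWoLa assumption $x\perp\mathbf v\mid y$, observing $x$ multiplies the posterior odds by $p(x\mid y=1)/p(x\mid y=0)$, so $\Delta>0$ whenever $x$ is informative. Natural next steps are 1) to correct the training loss for label noise in that regime and 2) to bound $\Lambda$ for realistic reweighting models.

## References

[1] M. F. Chen, B. Nachman and F. Sala, *Resonant anomaly detection with multiple reference datasets*, arXiv:2212.10579.

[2] E. M. Metodiev, B. Nachman and J. Thaler, *Classification without labels: learning from mixed samples in high energy physics*, JHEP **10** (2017) 174.

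[3] J. H. Collins, K. Howe and B. Nachman, *Anomaly detection for resonant new physics with machine learning*, Phys. Rev. Lett. **121** (2018) 241803.

[4] A. Andreassen, B. Nachman and D. Shih, *Simulation assisted likelihood-free anomaly detection*, Phys. Rev. D **101** (2020) 095004.

[5] D. Y. Fu, M. F. Chen, F. Sala, S. M. Hooper, K. Fatahalian and C. Ré, *Fast and three-rious: speeding up weak supervision with triplet methods*, ICML 2020, arXiv:2002.11955.

[6] A. Ratner, C. De Sa, S. Wu, D. Selsam and C. Ré, *Data programming: creating large training sets, quickly*, arXiv:1605.07723.

[7] A. Ratner, B. Hancock, J. Dunnmon, F. Sala, S. Pandey and C. Ré, *Training complex models with multi-task weak supervision*, arXiv:1810.02840.

[8] M. Joglekar, H. Garcia-Molina and A. Parameswaran, *Evaluating the crowd with confidence*, KDD 2013.

[9] T. Bonald and R. Combes, *A minimax optimal algorithm for crowdsourcing*, NIPS 2017, arXiv:1606.00226.

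[10] M. F. Chen, B. Cohen-Wang, S. Mussmann, F. Sala and C. Ré, *Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation*, AISTATS 2021, arXiv:2103.02761.

[11] F. Maia Polo, S. Maity, M. Yurochkin, M. Banerjee and Y. Sun, *Weak supervision performance evaluation via partial identification*, arXiv:2312.04601.

[12] A. K. Menon and C. S. Ong, *Linking losses for density ratio and class-probability estimation*, ICML 2016.

[13] C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics (1989) 148–188.

[14] M. Mohri, A. Rostamizadeh and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed., MIT Press (2018).

## Appendix

Appendix A collects notation, and Appendix B gives the counterexamples. The proofs in Appendix C do not depend on them.

## A Glossary

| Symbol | Meaning |
|---|---|
| $a_i,\ \beta_i$ | Correlation of vote $i$ with the label, and its estimate |
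| $r_{ij},\ \hat r_{ij}$ | Mean of $v_iv_j$, and its estimate |
| $q_a,\ \hat q$ | True and estimated posterior given the votes |
| $\Delta$ | Mean absolute change in the posterior when $x$ is revealed |
| $S$ | Uniform deviation in (2.1) |
| $\mathcal E(g),\ d(g)$ | Excess sideband risk and signal-region error of $g$ |

## B Additional Theoretical Results

The first two examples use $k=3$, the 0–1 loss and a class of two classifiers, so $\mathfrak R_n\le n^{-1/2}$. The features $m$ are generated from $\mathbf v$ by a fixed rule and carry no further information.

### B.1 The Need for the Bias Term

This example is an instance of the fact that weak labels only partially identify a classifier's risk [11].

**Example 1.** Take $a_i=1/3$ and $0<\pi\le1/17$. The odds in (3.2) are at most $2^3/16$, so $q_a\le1/3$. Let $\mathcal F$ consist of $f_0(x)=0$ and $f_1(x)=x$, and consider two distributions.

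- Under $\mathcal P$, set $x=y$. Then $L_C(f_0)-L_C(f_1)=\pi$.
- Under $\mathcal P'$, keep the law of $(x,\mathbf v)$ and redraw $y$ from $\mathrm{Bernoulli}(q_a(\mathbf v))$. Then $L_C(f_1)-L_C(f_0)=\mathbb E[x(1-2q_a(\mathbf v))]\ge\pi/3$.

Both satisfy (3.1) with the same parameters, and they generate the same unlabeled data. For every $n$, any method choosing from $\mathcal F$ therefore has excess risk at least $\pi/3$, with probability at least $1/2$, under one of them. The right side of (3.3) tends to zero at $\delta=1/4$, so (3.3) fails.

### B.2 The Need for Dependence on $\delta$

**Example 2.** Fix $\alpha\in(0,1)$ and $s>0$. For large $n$, put $\epsilon=s/(2\alpha\sqrt n)$. Take $\pi=1/2$ and consider the two models $a=(\frac12\pm\epsilon,\frac12\mp\epsilon,\alpha)$. Let $x=(M_1,M_2)$, so that $\Delta=0$, and let $\mathcal F$ consist of the two coordinates of $x$. The worse classifier has excess risk $\epsilon$.

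The votes have law $\frac18(1+\sum_{i<j}a_ia_jv_iv_j)$. The likelihood-ratio test between the two models therefore uses the sign of the sample sum of $(v_1-v_2)v_3$. The summands are bounded, with mean $\pm s/\sqrt n$ and variance tending to $3/2$. By the central limit theorem, the least possible average error probability tends to $\Pr(Z>s\sqrt{2/3})$, where $Z$ is standard normal.

This exceeds $\delta=\Pr(Z>s)$. If $c_1,c_2$ were independent of $\delta$, multiplying (3.3) by $\sqrt n$ and letting $n\to\infty$ would give
$$\frac{s}{2\alpha}\le C_\alpha+\sqrt{\tfrac12\log(2/\delta)},$$
with $C_\alpha$ independent of $s$. The square root is asymptotic to $s/2$, so this fails for large $s$. Taking $\alpha$ small also rules out any fixed multiple of the middle term of (3.3).

### B.3 Growth of the Multi-SALAD Constant

**Example 3.** Let data and simulation have the same law, with $x$ uniform on $[0,1]$ and independent of $m$. Then $g^\star=1/2$. Each region contains $n\ge5000$ events, half of them simulated. Take $\mathcal H=\{1/2\}$, and let $\mathcal G$ consist of the functions
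$$g(x)=\tfrac12\big(1+\lambda+\phi(x)\big),\qquad0\le\lambda\le\tfrac1{10},$$
where $\phi$ has finite support, $0\le\phi\le2\lambda^2$ and $\sum_x\phi(x)^2\le1$.

Each $g$ lies in $[0.5,0.56]$ and is constant almost everywhere, so we may take $A=\Lambda=1$. The sample points are almost surely distinct, so $\sum_t\phi(x_t)\le\sqrt n$ by Cauchy–Schwarz. Both losses are Lipschitz in $g$ on this range, and they depend only on $z$ and $\lambda$ when $\phi=0$. Hence both Rademacher complexities are $O(n^{-1/2})$.

For fixed $\lambda$, the best $\phi$ vanishes on the simulated sideband points. By Cauchy–Schwarz and Jensen, it equals $s=\min\{2\lambda^2,\sqrt{2/n}\}$ on the sideband data points. The empirical loss is then
$$\log2-\tfrac12\log\big(1-\lambda^2+s(1-\lambda)\big).$$
Up to $\lambda_n=(2n)^{-1/4}\le1/10$, the last argument equals $1+\lambda^2-2\lambda^3$ and increases. Beyond $\lambda_n$ it decreases. Thus $\hat g=(1+\lambda_n)/2$ almost everywhere, and with probability one
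$$L_S(\hat h,\hat g)-L_S(h^\star,g^\star)=\frac{\lambda_n}{1-\lambda_n}\log2.$$
For fixed $\delta$, the right side of (4.1) is $O((1+c)n^{-1/2})$. So $c$ must be at least of order $n^{1/4}$, which is the order of $\Lambda/\sqrt\rho$.

## C Proofs

### C.1 Proof of Theorem 1

Put $\kappa=4e_{\min}a_{\min}^3$. For the triplet $\{i,j,l\}$ of index $i$, let
$$T_i=|\hat r_{ij}-r_{ij}|+|\hat r_{il}-r_{il}|+|\hat r_{jl}-r_{jl}|,\qquad T=\sum_{i=1}^kT_i.$$
Since $2e_{\min}\le\mathrm{Var}(M_i-y)\le\Pr(M_i\ne y)=(1-a_i)/2$, we have
$$\kappa\le(1-a_i)\,a_{\min}^3\le1.\tag{C.1}$$

**Lemma 1.** *For every dataset and every $\mathbf v$, $\ |\hat q(\mathbf v)-q_a(\mathbf v)|\le T/\kappa$.*

*Proof.* Let $b_i=\min\{\beta_i,1\}$, with $b_i=1$ if $\hat r_{jl}=0$. Because $a_i^2r_{jl}=r_{ij}r_{il}$,
$$(b_i^2-a_i^2)\,r_{jl}=b_i^2\big(r_{jl}-|\hat r_{jl}|\big)+\big(b_i^2|\hat r_{jl}|-r_{ij}r_{il}\big).$$
Every $r$ and $|\hat r|$ lies in $[0,1]$. If $b_i<1$, then $b_i^2|\hat r_{jl}|=|\hat r_{ij}\hat r_{il}|$, so the right side has absolute value at most $T_i$. If $b_i=1$, then $|\hat r_{jl}|\le|\hat r_{ij}\hat r_{il}|$, so the right side is at most $T_i$, while the left side is positive. In both cases, $(b_i+a_i)r_{jl}\ge a_{\min}^3$ and (C.1) give
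$$\frac{|b_i-a_i|}{1-a_i}\le\frac{T_i}{\kappa}.\tag{C.2}$$

If some $b_i=1$, then (C.2) gives $T/\kappa\ge1$ and the claim is immediate. Otherwise $\hat q=q_b$, and we pass from $a$ to $b$ one coordinate at a time. By (3.2), step $i$ changes the odds from $o=C\frac{1+a_iv_i}{1-a_iv_i}$ to $o'=C\frac{1+b_iv_i}{1-b_iv_i}$, for some $C>0$. It therefore changes the probability by
$$\frac{|o-o'|}{(1+o)(1+o')}\le\frac{|o-o'|}{o+o'}=\frac{|a_i-b_i|}{1-a_ib_i}\le\frac{T_i}{\kappa}.$$
Summing over $i$ proves the lemma. ∎

*Proof of Theorem 1.* Let $\tau=\sqrt{\log(2/\delta)/(2n)}$, $p_t=p(y=1\mid x_t,\mathbf v_t)$ and $\Delta_t=|p_t-q_a(\mathbf v_t)|$. Take i.i.d. uniform variables $U_t\in[0,1]$, independent of the dataset, and set
$$y_t=\mathbf 1\{U_t\le p_t\},\qquad\hat y_t=\mathbf 1\{U_t\le\hat q(\mathbf v_t)\}.$$
The triples $Z_t=(x_t,\mathbf v_t,y_t)$ are i.i.d. with the true law, and the $\hat y_t$ have the law that the method prescribes.

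Let $\nu$ be the fraction of events with $y_t\ne\hat y_t$. The empirical loss $\bar L$ under the true labels differs from $\hat L_C$ by at most $\nu$, so $\bar L(\hat f)-\bar L(f^\star)\le2\nu$. By (2.1),
$$L_C(\hat f)-L_C(f^\star)\le S+2\nu.$$

Given the unlabeled dataset, the disagreements are independent. By Lemma 1, their probabilities satisfy $|p_t-\hat q(\mathbf v_t)|\le\Delta_t+T/\kappa$. Applying bounded differences conditionally to $\nu$ gives, with probability at least $1-\delta/2$,
$$L_C(\hat f)-L_C(f^\star)\le\Phi+2\tau,\qquad\Phi=S+\frac2n\sum_t\Delta_t+\frac{2T}{\kappa}.$$

The quantity $\Phi$ is a function of $Z_1,\dots,Z_n$. Each of the $3k$ terms of $T$ has mean at most $n^{-1/2}$, because $\hat r_{ij}$ is unbiased with variance at most $1/n$. Each changes by at most $2/n$ when one $Z_t$ is replaced. So $\Phi$ changes by at most $(4+12k/\kappa)/n$, and with probability at least $1-\delta/2$,
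$$\Phi\le2\mathfrak R_n(\ell\circ\mathcal F)+2\Delta+\frac{6k}{\kappa\sqrt n}+\Big(4+\frac{12k}{\kappa}\Big)\tau.$$

Finally, $n^{-1/2}\le2\tau$ and $6\le2k/\kappa$. On both events the excess risk is therefore at most $2\mathfrak R_n(\ell\circ\mathcal F)+2\Delta+26k\tau/\kappa$, which gives the first claim. If $y\perp x\mid\mathbf v$, then $\Delta=0$, and (3.3) follows from $7/\sqrt2<5$, $a_{\min}\le1$ and $\mathfrak R_n\ge0$. ∎

### C.2 Proof of Theorem 2

We keep the comparison with $(h^\star,\hat g)$ from Ref. [1]. We merge two of its concentration steps and bound the weight error directly, without converting it to a difference of log-losses.

*Proof.* Apply (2.1) on the sideband with reference $g^\star$. Since $\hat g$ minimizes the empirical loss, bounded differences gives $\mathcal E(\hat g)\le\rho$ with probability at least $1-\delta/3$.

Next apply (2.1) in the signal region with reference $(h^\star,g^\star)$, whose loss lies in $[0,WB_1]$. With probability at least $1-\delta/3$,
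$$S\le2\mathfrak R_{SR}+(A+WB_1)\tau_{n^{SR}}.$$
The optimality of $\hat h$ and the identity $\hat w-w=\frac{\hat g-g^\star}{(1-\hat g)(1-g^\star)}$ give
$$L_S(\hat h,\hat g)-L_S(h^\star,g^\star)\le S+\hat L_S(h^\star,\hat g)-\hat L_S(h^\star,g^\star)\le S+\frac{K}{n^{SR}_{\rm sim}}\sum(\hat g-g^\star)_+,$$
where the sum runs over the simulated SR events.

Given the sideband, the summands are independent and lie in $[0,1-g^\star_{\min}]\subseteq[0,B_2]$. Their average has mean at most $d(\hat g)$, so it is at most $d(\hat g)+B_2\tau_{n^{SR}_{\rm sim}}$ with probability at least $1-\delta/3$. A union bound proves the first claim. For $A=1$, substituting $d(\hat g)\le c\rho$ gives (4.1) term by term. ∎
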